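\documentclass[12pt,letterpaper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\smin}{\sigma_{\min}}
\allowdisplaybreaks
\begin{document}
\title{Smooth Integration of Adaptive Control and Reinforcement Learning under Completely Unknown Control Effectiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses real-time tracking, by an uncertain multi-input nonlinear plant, of a trajectory generated by a Reinforcement Learning (RL) policy. Annaswamy et al.\ achieve such tracking with an Adaptive Control (AC) inner loop when the control effectiveness matrix is symmetric, positive definite, and of norm at most one. We replace these hypotheses by full row rank, which is also necessary. One smooth, time-invariant controller gives global boundedness and asymptotic tracking for all such matrices. It needs no switching, Nussbaum gain, excitation, parameter bound, or growth condition. The tracking transient obeys explicit bounds that are polynomial in the number of inputs and the size of the uncertainty, and it can be made arbitrarily small without peaking of the input. If the adaptation gain is allowed to grow, the state and input errors decay exponentially, and the known $o(T)$ cost gap becomes $O(1)$ for Lipschitz costs. Multi-input parameter learning and state-dependent approximation errors are treated as well.
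\end{abstract}

\section{Introduction}
The subject of this paper is the online correction of a control policy that was trained on an inaccurate model. In the AC-RL architecture of Annaswamy, Guha, Cui, Tang, Fisher and Gaudio \cite{ACRL}, an RL policy drives a nominal reference system, and an adaptive inner loop makes the plant follow it. Their main result \cite[Theorem 4]{ACRL} gives bounded solutions and a vanishing tracking error when the unknown control effectiveness matrix satisfies
\begin{equation}\label{old}
\Lambda=\Lambda^T>0,\qquad \|\Lambda\|\le1 .
\end{equation}
Condition \eqref{old} covers a partial loss of thrust. It excludes a reversed actuator, two interchanged channels, and the total failure of a redundant actuator.

Much effort has gone into weakening conditions of this kind. Factorization methods need the signs of the leading principal minors of $\Lambda$ \cite{Costa}. Along this line, arbitrarily fast tracking was recently obtained for linear plants by least squares \cite{Hsu}. Nussbaum gains \cite{Nussbaum} remove an unknown sign. The multivariable design in \cite{Zhou} allows state-dependent gains, but for a constant $\Lambda$ its hypothesis places all eigenvalues on one side of the imaginary axis, which rules out $\mathrm{diag}(1,-1)$. Other designs use an excitation condition \cite{DREM} or piecewise constant tuning gains \cite{Piecewise}, or give semiglobal practical tracking by means of dither \cite{Dither}.

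The closest earlier results admit an arbitrary nonsingular $\Lambda$, and they fall into two groups. Those in the first search through candidate feedback matrices while raising a feedback gain \cite{BW,Martensson,Survey}. Nonlinear plants have been treated in this way with discontinuous feedback \cite{Ryan}. Those in the second use parameter estimates and hysteresis switching \cite{LCM,LB,WG,dMB}. In particular, de Mathelin and Bodson \cite{dMB} obtain asymptotic tracking for linear multivariable plants, given a bound on the norm of the gain matrix. To our knowledge, neither group provides a smooth time-invariant law with exact tracking for the nonlinear plants of \cite{ACRL}, or a transient bound polynomial in the number of inputs.

Our design borrows from both groups. Correcting a least-squares estimate by a multiple of its covariance is the idea of Lozano and coworkers \cite{LCM,LB}, also used in \cite{dMB}. A search driven by error energy appears in \cite{Nussbaum,Martensson}, and cycling near singular estimates appears in \cite{PM}. Feeding the derivative of the estimate into the input comes from Morse's high-order tuners \cite{Morse} and is used in \cite{Hsu}. We also use filters with nonlinear damping \cite{KKK} and an integral sliding variable \cite{Utkin}. The new step is to move the covariance correction smoothly along a fixed, bounded, closed curve. The estimate is allowed to be singular. We show that each circuit of the curve dissipates a fixed amount of a least-squares Lyapunov function, so that the number of circuits can be counted.

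The contributions are as follows.
\begin{itemize}
\item The conclusion of \cite[Theorem 4]{ACRL} is obtained with a smooth, time-invariant controller under a necessary and sufficient condition on $\Lambda$, together with polynomial transient bounds (Theorem \ref{t:main}).
\item Convergence rates for the state and the input are obtained without excitation and without peaking. They improve the $o(T)$ cost gap of \cite[Corollary 1]{ACRL} for Lipschitz costs (Theorem \ref{t:rate} and Corollary \ref{c:cost}).
\item Two cases deferred in \cite{ACRL}, multi-input parameter learning and state-dependent approximation errors, are resolved for the new controller (Theorems \ref{t:pe} and \ref{t:robust}).
\end{itemize}

Section \ref{s:prob} states the problem, and Section \ref{s:tools} collects the tools. Section \ref{s:main} presents the controller and its guarantees, and Section \ref{s:ext} extends it. All proofs are in the Appendix.

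\section{Problem Statement}\label{s:prob}
The plant and the reference system are
\begin{align}
\dot x&=Ax+B[\Lambda u+\Theta_n\Phi_n(x)+d],\label{plant}\\
\dot x_r&=Ax_r+Bv_r,\label{ref}
\end{align}
where $x\in\R^n$ is measured and $u\in\R^m$. The matrices $A$ and $B\in\R^{n\times p}$ and the function $\Phi_n:\R^n\to\R^l$ are known. The constant matrices $\Lambda\in\R^{p\times m}$ and $\Theta_n\in\R^{p\times l}$ and the disturbance $d$ are unknown. In the AC-RL architecture $v_r=\pi_{RL}(x_r)+g(x_r)$, where $\pi_{RL}$ is the trained policy and $g$ is the nominal nonlinearity.

\begin{assumption}\label{a1}
$(A,B)$ is stabilizable, $B$ has full column rank, and $\Phi_n$ is locally Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
The signals $x_r$ and $v_r$ are measurable, bounded, and available online.
\end{assumption}
\begin{assumption}\label{a3}
$\operatorname{rank}\Lambda=p$.
\end{assumption}

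The plant of \cite[Theorem 4]{ACRL} has $p=m$ and $d=0$ and satisfies \eqref{old}. The rank condition on $B$ loses nothing: otherwise write $B=B_0B_1$, with $B_0$ of full column rank and $B_1$ of full row rank, and absorb $B_1$ into $\Lambda$, $\Theta_n$, $d$ and $v_r$. Assumption \ref{a2} is all that we ask of the policy.

Norms are Euclidean or spectral unless marked, and $\dagger$ denotes the pseudoinverse. Choose $K$ so that $A_H=A+BK$ is Hurwitz. Put $e=x-x_r$, $N=p+l$, and
\[
\Phi=\begin{bmatrix}v_r+Ke\\ \Phi_n(x)\end{bmatrix},\qquad
\Theta=\Lambda^\dagger[\,I_p,\ -\Theta_n],\qquad
E=\begin{bmatrix}I_p\\0\end{bmatrix}\in\R^{N\times p}.
\]
Assumption \ref{a3} then gives
\begin{equation}\label{err}
\dot e=A_He+B[\Lambda(u-\Theta\Phi)+d],\qquad \Lambda\Theta E=I_p .
\end{equation}
When $d=0$, the ideal input $u^*=\Theta\Phi$ produces the error $e_0(t)=\exp(A_Ht)e(0)$. The goal is to drive $e$ to zero and to keep it close to $e_0$. We write
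\[
\lambda=\max\{1,\|\Lambda\|\},\qquad c_H=\|B\|+\int_0^\infty\|\exp(A_Ht)A_HB\|\,dt .
\]

\section{Underlying Tools}\label{s:tools}
\subsection{Gaussian Matrices}
We use two published estimates. If $\Gamma\in\R^{m\times p}$ has independent standard normal entries, then \cite[Theorem II.13]{DS}
\begin{equation}\label{gordon}
\mathbb E\|\Gamma\|\le\sqrt m+\sqrt p .
\end{equation}
If such a matrix is $p\times p$, then for every fixed $M\in\R^{p\times p}$ and all $a,b>0$ \cite[Theorem 3.3]{SST},
\begin{equation}\label{sst}
\Pr\{\|(M+a\Gamma)^{-1}\|\ge b\}\le 2.35\sqrt p/(ab).
\end{equation}

\subsection{Sweeps}
Let $m\ge p$. Call $(X,Y,Z)$ \emph{admissible} if $X,Y\in\R^{p\times p}$, $Z\in\R^{p\times m}$, $X^TX+Y^TY=I$ and $ZZ^T=I$.

\begin{definition}\label{d:sweep}
A sweep with constant $\kappa\ge1$ is a $C^\infty$ map $R:\R\to\R^{m\times p}$ of period one, with $\|R(\tau)\|\le1$, such that for every admissible triple the set
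\[
\{\tau\in[0,1]:\ \smin(X+ZR(\tau)Y)\ge1/\kappa\}
\]
has Lebesgue measure at least $1/4$.
\end{definition}

A sweep depends only on $m$ and $p$ and is chosen offline. The first construction below is explicit. The second has a constant linear in $m$.

\begin{lemma}\label{l:sweep}
(a) The matrix whose entries, in any order, are $(mp)^{-1/2}\cos(2\pi2^\nu\tau)$, $\nu=0,\dots,mp-1$, is a sweep for some $\kappa$.

(b) Let $k=\lceil48m^2\log(9000m)\rceil$, and let $\Gamma_1,\dots,\Gamma_k$ be independent $m\times p$ standard Gaussian matrices. Put $R_j=\Gamma_j/(16\sqrt m)$ if this matrix has norm at most one, and $R_j=0$ otherwise. Let $\chi:\R\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to one on $[1/4,3/4]$. With probability at least $1-(9000m)^{-3m^2}$, the periodic extension of
\[
R(\tau)=\sum_{j=1}^k\chi(k\tau-j+1)R_j,\qquad 0\le\tau\le1,
\]
is a sweep with $\kappa=1000m$.
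\end{lemma}

\section{An AC-RL Solution for Unknown Control Effectiveness}\label{s:main}
\subsection{The Controller}
Fix a sweep $R$ with constant $\kappa$, and let $R'$ be its derivative. The controller has states $z\in\R^p$, $\zeta\in\R^N$, $\hT\in\R^{m\times N}$, $P=P^T\in\R^{N\times N}$ and $\tau\in\R$. It is given by
\begin{align}
s&=B^\dagger e-z,\qquad \dot z=B^\dagger A_He,\label{c1}\\
\omega&=\zeta+Es,\qquad \dot\zeta=\Phi-\N\omega,\label{c2}\\
\dot{\hT}&=\mu\big[-\hT Es\,\omega^T+\|s\|^2R'(\tau)E^T\big]P,\label{c3}\\
\dot P&=-\mu P\omega\omega^TP,\qquad \dot\tau=\mu\|s\|^2,\label{c4}\\
u&=\hT(\Phi-\N Es)+\dot{\hT}\zeta,\label{c5}
\end{align}
where, for an adaptation gain $\gamma>0$,
\begin{equation}\label{gain}
\N=1+\|\Phi\|^2,\qquad \mu=\gamma\N .
\end{equation}
In \eqref{c5}, $\dot{\hT}$ stands for the right-hand side of \eqref{c3}. Thus no measurement is differentiated and no estimate is inverted. The \emph{standard initialization} is $z(0)=B^\dagger e(0)$, $\zeta(0)=0$, $P(0)=I$, $\tau(0)=0$, with $x(0)$ and $\hT(0)$ arbitrary. Our main result follows.

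\begin{theorem}\label{t:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and apply \eqref{c1}--\eqref{gain} to \eqref{plant} with any constant $\gamma>0$.
\begin{enumerate}
\item[(i)] For every $d\in\LL_2$ and every initial state of the plant and the controller with $P(0)>0$, the solution exists for all $t\ge0$. All states and $u$ are bounded, $\hT$, $P$ and $\tau$ converge, $e\in\LL_2$, and $e(t)\to0$.
\item[(ii)] With $d=0$ and the standard initialization,
\begin{equation}\label{bounds}
\|e-e_0\|_{\LL_2}\le c_H\sqrt{\bar\tau/\gamma},\qquad
\|e-e_0\|_{\LL_\infty}\le c_H\lambda\sqrt{\bar V}\big(1+\sqrt{2\bar\tau/\gamma}\big),
\end{equation}
where $\bar V=3N+2\|\hT(0)-\Theta\|_F^2$ and $\bar\tau=513\kappa^2\lambda^4\bar V^3$.
\end{enumerate}
Conversely, if $\operatorname{rank}\Lambda<p$, then already for $\Theta_n=0$ and $d=0$ there is a reference satisfying Assumption \ref{a2} for which no input achieves $e(t)\to0$.
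\end{theorem}

Some consequences deserve mention.
\begin{enumerate}
\item Take $\hT(0)=0$ and a sweep from Lemma \ref{l:sweep}(b). Apart from the known factor $c_H$, the bounds \eqref{bounds} are then polynomial in $m$, $l$, $\|\Lambda\|$, $\|\Lambda^\dagger\|$ and $\|\Theta_n\|$, although the diagonal matrices alone present $2^m$ sign patterns. The bounds do not involve $x(0)$, the policy, or the growth of $\Phi_n$.
\item Since $P(t)$ stays positive definite, part (i) can be restarted at any time. It therefore survives finitely many unannounced jumps of $(\Lambda,\Theta_n)$ that preserve Assumption \ref{a3}, including actuator reversals.
\item If $d=0$, $s(0)=0$ and $\hT(0)=\Theta$, then $s\equiv0$ and $u\equiv u^*$. In particular, a nominal plant started on the reference receives exactly the RL input.
\end{enumerate}

The proof rests on two lemmas, which we state for general gains so that they can be reused. Define
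\[
\xi=s-\Lambda(\hT-\Theta)\zeta,\qquad \Xi=\hT-R(\tau)E^TP .
\]

\begin{lemma}\label{l:count}
Under Assumptions \ref{a1}--\ref{a3}, consider a solution of \eqref{plant} and \eqref{c1}--\eqref{c5} on $[0,T)$, $T\le\infty$, with $P(0)>0$. Let $\N\ge1+\|\Phi\|^2$ and $\mu\ge0$ be any locally bounded measurable functions. Then
\begin{equation}\label{xi}
\dot\xi=-\N\xi+d .
\end{equation}
Suppose further that a finite number $\bar V\ge1$ satisfies
\begin{equation}\label{Vbar}
\bar V\ge\tr P(0)+\|(\Xi(0)-\Theta)P(0)^{-1/2}\|_F^2+\|\Lambda^\dagger\|^2\int_0^T\mu\|\xi\|^2dt ,
\end{equation}
and put $\bar\tau=513\kappa^2\lambda^4\bar V^3$. Then
\begin{equation}\label{core}
\int_0^T\mu\|s\|^2dt\le\bar\tau,\qquad
\int_0^T\mu\|P\omega\|^2dt\le\bar V,\qquad
\|\Lambda(\hT-\Theta)P^{-1/2}\|\le2\lambda\sqrt{\bar V}.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:bound}
In addition to the hypotheses of Lemma \ref{l:count}, including \eqref{Vbar}, suppose that $\xi$ is bounded. Suppose also that there are $\gamma_0>0$ and $\epsilon_0\ge0$ such that $\mu\ge\gamma_0\N$ whenever $\|s\|>\epsilon_0$. Then all states are bounded on $[0,T)$, the states $\hT,P,\tau$ have limits as $t\to T$, and
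\begin{equation}\label{zs}
\|\zeta\|\le\|\zeta(0)\|+\tfrac12+\epsilon_0+\sqrt{\bar\tau/(2\gamma_0)},\qquad
\|s\|\le\|\xi\|+2\lambda\sqrt{\bar V}\,\|P^{1/2}\zeta\| .
\end{equation}
\end{lemma}

\subsection{Convergence Rates and Cost}
The input contains a term proportional to $\gamma$, so a small transient might be expected to require a large input. The next theorem shows that it does not. The theorem also allows an exponentially growing gain, a device used for single-input regulation in \cite{SZK,Ye}. The choice $\alpha=0$ gives the time-invariant controller of Theorem \ref{t:main}.

\begin{theorem}\label{t:rate}
Let Assumptions \ref{a1}--\ref{a3} hold, with $d=0$ and the standard initialization. In \eqref{gain}, take $\gamma(t)=\gamma_0\exp(\alpha t)$, where $\gamma_0\ge1$, $\alpha\ge0$, and $A_H+\frac\alpha3I$ is Hurwitz. Then the solution is global, and there is a constant $C$, independent of $t$ and $\gamma_0$, with the following properties.
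\begin{enumerate}
\item[(i)] All states and $u$ are bounded by $C$, and $\|e(t)-e_0(t)\|\le C\gamma(t)^{-1/3}$ for $t\ge0$.
\item[(ii)] If $v_r$ is Lipschitz in $t$, then $\|\Lambda(u(t)-u^*(t))\|\le C\gamma(t)^{-1/5}$ for $t\ge\gamma_0^{-1/5}$.
\end{enumerate}
\end{theorem}

The hypothesis in (ii) holds whenever $\pi_{RL}$ and $g$ are locally Lipschitz. If $(A,B)$ is controllable, as in \cite{ACRL}, any $\alpha$ can be accommodated by the choice of $K$. For a running cost $c$, the gap studied in \cite{ACRL} is
\[
\mathcal G(T)=\int_0^T|c(x,u)-c(x_r,u^*)|\,dt .
\]

\begin{corollary}\label{c:cost}
In the setting of Theorem \ref{t:rate}(ii), let $p=m$ and let $c$ be locally Lipschitz. Then $u-u^*\to0$. If $\alpha=0$, then $\mathcal G(T)=o(T^{3/4})$. If $\alpha>0$, then
\[
\mathcal G(\infty)\le C\big(\|e(0)\|+\gamma_0^{-1/5}\big),
\]
with $C$ independent of $\gamma_0$.
\end{corollary}

\subsection{Learning with Several Inputs}
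No excitation has been assumed so far. The condition in the next theorem is implied by the persistent excitation condition of \cite[Definition 2]{ACRL}, under which learning was proved there for a scalar input.

\begin{theorem}\label{t:pe}
In the setting of Theorem \ref{t:main}(i), let $d=0$. Suppose that for each nonzero $w\in\R^N$ there are intervals $I_j$ of bounded length, with left endpoints tending to infinity, such that $\int_{I_j}w^T\Phi\,dt\not\to0$. Then $\Lambda\hT(t)\to[\,I_p,-\Theta_n]$. In particular, $\hT(t)\to\Theta$ if $p=m$.
\end{theorem}

\section{Extension to State-Dependent Approximation Errors}\label{s:ext}
In \cite[Theorem 6]{ACRL}, the approximation error is bounded a priori, and the residual tracking error depends on its size and on $\|\Theta\|$. Both restrictions can be removed by adding a dead zone and an adaptive gain, as in $\lambda$-tracking \cite{IR}.

\begin{assumption}\label{a4}
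The function $d=d(t,x)$ is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. It satisfies $\|d(t,x)\|\le\bar d\varrho(x)$, where $\varrho\ge1$ is known and locally Lipschitz and $\bar d$ is unknown.
\end{assumption}

Given $\epsilon>0$, let $\psi:\R^p\to[0,1]$ be smooth, vanish exactly on $\{\|s\|\le\epsilon\}$, and equal one for $\|s\|\ge2\epsilon$. With a constant $\gamma>0$, replace \eqref{gain} by
\begin{equation}\label{gain2}
\N=(1+\tau)(\varrho(x)+\|\Phi\|^2),\qquad \mu=\gamma\N\psi(s).
\end{equation}

\begin{theorem}\label{t:robust}
Under Assumptions \ref{a1}--\ref{a4}, apply \eqref{c1}--\eqref{c5} and \eqref{gain2} from any initial state with $P(0)>0$ and $\tau(0)=0$. Then the solution is global, all states, gains and inputs are bounded, and $\limsup_{t\to\infty}\|e(t)\|\le c_H\epsilon$.
\end{theorem}

\section{Summary and Conclusions}
A smooth adaptive inner loop can reproduce the trajectory of an RL policy with no knowledge of the control effectiveness matrix beyond the necessary rank condition. The transient is polynomially bounded and can be reduced at will with a uniformly bounded input. These guarantees concern a new tuner, and no such claim is made for the tuner of \cite{ACRL}. The constants have not been optimized. The exponential rates and the finite cost gap use an unbounded adaptation gain and exact measurements, whereas the other results use bounded gains. Measurement noise and prescribed input limits remain to be studied.

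\section{Appendix}
\subsection{Proof of Lemma \ref{l:sweep}}
(a) Fix an admissible triple, and consider $D(S)=\det(X+ZSY)$ for $S\in\R^{m\times p}$. Each entry of $S$ enters through a matrix of rank at most one, so $D$ is affine in each entry. Take polar decompositions $X=U_1|X|$ and $Y=U_2|Y|$. For $S=Z^TU_1U_2^T$ we get $X+ZSY=U_1(|X|+|Y|)$, which is nonsingular because $|X|^2+|Y|^2=I$. Hence $D\not\equiv0$.

The products of $\cos(2\pi2^\nu\tau)$ over different sets of indices are trigonometric polynomials of different degrees, so they are linearly independent. Thus $D(R(\tau))$ is a nonzero trigonometric polynomial and has finitely many zeros in $[0,1]$. For some $b>0$, therefore, $\smin(X+ZR(\tau)Y)\ge2b$ on a set of measure at least $1/4$. The lower bound $b$ holds on the same set for all nearby triples. Compactness of the set of admissible triples gives a uniform $\kappa$. Finally, $\|R\|\le\|R\|_F\le1$.

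(b) Fix an admissible triple with $Y$ invertible. By \eqref{gordon} and Markov's inequality, $\|\Gamma_j\|>16\sqrt m$ has probability at most $1/8$. Since $Z\Gamma_j$ is standard Gaussian, \eqref{sst} gives
\[
\Pr\Big\{\big\|\big(XY^{-1}+Z\Gamma_j/(16\sqrt m)\big)^{-1}\big\|\ge301m\Big\}\le\frac{37.6}{301}<\frac18 .
\]
So with probability at least $3/4$, the matrix $M=X+ZR_jY$ is invertible and $\|YM^{-1}\|\le301m$. In that case $XM^{-1}=I-ZR_jYM^{-1}$ has norm at most $302m$, and
\[
\|M^{-1}\|^2\le\|XM^{-1}\|^2+\|YM^{-1}\|^2\le(500m)^2 .
\]
By Hoeffding's inequality, this bound holds for at least $k/2$ indices, except with probability $\exp(-k/8)\le(9000m)^{-6m^2}$.

Measure distances between triples by the larger of the spectral distances between the blocks $[X^T,Y^T]^T$ and between the blocks $Z$. The admissible triples lie in the unit ball of a normed space of dimension at most $3m^2$. Those with $Y$ invertible are dense among them, as one sees by perturbing $|Y|$ in $Y=U_2|Y|$, $X=U_1(I-|Y|^2)^{1/2}$. Take a maximal $\delta$-separated subset of this dense set, with $\delta=1/(3000m)$. By volume comparison it has at most $(3/\delta)^{3m^2}$ points, and every admissible triple is within $\delta$ of one of them.

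A union bound shows that, with the stated probability, each of these points has $\smin(M)\ge1/(500m)$ for at least $k/2$ indices. Moving a triple by $\delta$ changes $M$ by at most $(\sqrt2+1)\delta\le1/(1000m)$. Hence every admissible triple has $\smin(M)\ge1/(1000m)$ for at least $k/2$ indices. The claim follows, because $R(\tau)=R_j$ on disjoint intervals of length $1/(2k)$. \qed

\subsection{Proof of Lemma \ref{l:count}}
\emph{Step 1: identities.} From \eqref{err}, \eqref{c1}, \eqref{c2} and \eqref{c5},
\begin{equation}\label{sdot}
\dot s=\Lambda(u-\Theta\Phi)+d,\qquad \frac{d}{dt}(\hT\zeta)=u-\N\hT\zeta .
\end{equation}
Also $\Lambda\Theta\dot\zeta=\Lambda\Theta\Phi-\N(\Lambda\Theta\zeta+s)$, since $\Lambda\Theta E=I$. Together these give \eqref{xi}. From \eqref{c4},
\begin{equation}\label{Pinv}
P(t)^{-1}=P(0)^{-1}+\int_0^t\mu\omega\omega^Td\sigma,\qquad 0<P(t)\le P(0).
\end{equation}
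Write $\Lambda=HZ$ with $H=(\Lambda\Lambda^T)^{1/2}$. Then $ZZ^T=I$, $\|H\|\le\lambda$ and $\|H^{-1}\|=\|\Lambda^\dagger\|$. Put $q=P\omega$, $\Delta=Z(\Xi-\Theta)$, and
\begin{equation}\label{eta}
\eta=Z(\hT\zeta-\Xi\omega)=ZR(\tau)E^Tq-Z\hT Es .
\end{equation}
The terms containing $R'$ cancel in $\dot\Xi$. Using this and the definition of $\xi$, we obtain
\[
\dot\Delta=\mu\eta q^T,\qquad \eta+\Delta\omega=-H^{-1}\xi .
\]

\emph{Step 2: dissipation.} The function $V=\tr(\Delta P^{-1}\Delta^T)+\tr P$ satisfies
\[
\dot V=\mu\big(2\eta^T\Delta\omega+\|\Delta\omega\|^2-\|q\|^2\big)
=\mu\big(\|H^{-1}\xi\|^2-\|\eta\|^2-\|q\|^2\big).
\]
With $J(t)=\int_0^t\mu(\|\eta\|^2+\|q\|^2)d\sigma$, condition \eqref{Vbar} yields
\begin{equation}\label{VJ}
V(t)+J(t)\le\bar V .
\end{equation}
This proves the second bound in \eqref{core}. The third follows from
\[
\Lambda(\hT-\Theta)P^{-1/2}=H\big(\Delta P^{-1/2}+ZRE^TP^{1/2}\big),
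\]
since both $\Delta P^{-1/2}$ and $P^{1/2}$ have norm at most $\sqrt{\bar V}$.

\emph{Step 3: estimate and covariance cannot degenerate together.} Define
\[
X=Z\Xi E=H^{-1}+\Delta E,\qquad Y=E^TPE,\qquad G=\begin{bmatrix}X\\Y\end{bmatrix}.
\]
For a unit vector $v$ we have $\|P^{1/2}Ev\|^2=v^TYv\le\|Gv\|$, and so
\[
\lambda^{-1}\le\|H^{-1}v\|\le\|Xv\|+\|\Delta P^{-1/2}\|\,\|P^{1/2}Ev\|\le\|Gv\|+\sqrt{\bar V\|Gv\|}.
\]
If $\|Gv\|\le1$, the right-hand side is at most $2\sqrt{\bar V\|Gv\|}$. In all cases, therefore,
\begin{equation}\label{Glow}
\smin(G(t))\ge1/(4\lambda^2\bar V).
\end{equation}
Moreover, $\dot X=\mu\eta q^TE$ and $\dot Y=-\mu E^Tqq^TE$, while $X+ZRY=Z\hT E$. With \eqref{eta}, these give
\begin{equation}\label{two}
\|\dot G\|\le\dot J,\qquad \mu\|(X+ZR(\tau)Y)s\|^2\le2\dot J .
\end{equation}

\emph{Step 4: counting circuits.} Let $a=1/(4\kappa\lambda^2\bar V)$, and let $[t_1,t_2]$ be an interval on which $\tau$ increases by one. We claim that $\delta=J(t_2)-J(t_1)$ is at least $a^2/32$.

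Apply Definition \ref{d:sweep} to $Z$ and the two blocks of $G(G^TG)^{-1/2}$ at time $t_1$. By \eqref{Glow} and periodicity, there is a closed set $S\subset[\tau(t_1),\tau(t_2)]$ of measure at least $1/4$ such that
\[
\smin\big(X(t_1)+ZR(\vartheta)Y(t_1)\big)\ge a\qquad\text{for all }\vartheta\in S .
\]
If $\sqrt2\,\delta>a/2$, the claim holds because $a\le1$. Otherwise we use $\|G(t)-G(t_1)\|\le\delta$ and $\|[I,ZR]\|\le\sqrt2$. They show that $\smin(X(t)+ZR(\tau(t))Y(t))\ge a/2$ for all $t\in[t_1,t_2]$ with $\tau(t)\in S$. At these times \eqref{two} gives $\dot J\ge a^2\dot\tau/8$. Since $\tau$ is nondecreasing and absolutely continuous,
\[
\delta\ge\frac{a^2}8\int_{t_1}^{t_2}\mathbf 1_S(\tau(t))\,\dot\tau\,dt\ge\frac{a^2}{32},
\]
which proves the claim.

By \eqref{VJ}, $\tau$ completes at most $32\bar V/a^2=512\kappa^2\lambda^4\bar V^3$ successive unit increments. Hence $\tau(t)-\tau(0)\le\bar\tau$, which is the first bound in \eqref{core}. \qed

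\subsection{Proof of Lemma \ref{l:bound}}
We have $\dot\zeta=-\N\zeta+(\Phi-\N Es)$, where
\[
\|\Phi-\N Es\|\le(\tfrac12+\epsilon_0)\N+\sqrt{\N}\,\sqrt{\mu/\gamma_0}\,\|s\| .
\]
The kernel $\phi(t,\sigma)=\exp(-\int_\sigma^t\N)$ satisfies $\int_0^t\phi\N\,d\sigma\le1$ and $\int_0^t\phi^2\N\,d\sigma\le1/2$. Variation of constants, the Cauchy--Schwarz inequality and \eqref{core} give the first bound in \eqref{zs}. The second follows from \eqref{core} and the definition of $\xi$. Thus $\zeta$ and $s$ are bounded.

Since $\frac d{dt}(e-Bs)=A_He$,
\begin{equation}\label{conv}
e(t)=\exp(A_Ht)\big(e(0)-Bs(0)\big)+Bs(t)+\int_0^t\exp(A_H(t-\sigma))A_HBs(\sigma)\,d\sigma .
\end{equation}
So $e$, $x$ and $z$ are bounded. The states $P$ and $\tau$ are monotone and bounded, and hence converge. Finally, with $b=\|P(0)\|\sup\|R'\|$,
\[
\|\dot{\hT}\|\le\mu\|s\|\,\|P\omega\|\,\|\hT\|+b\dot\tau,\qquad
\int_0^T\mu\|s\|\,\|P\omega\|\,dt\le\sqrt{\bar\tau\bar V}.
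\]
Gronwall's inequality gives
\begin{equation}\label{gron}
\|\hT\|\le(\|\hT(0)\|+b\bar\tau)\exp\sqrt{\bar\tau\bar V}.
\end{equation}
It follows that $\dot{\hT}$ is integrable, so $\hT$ converges. \qed

\subsection{Proof of Theorem \ref{t:main}}
(i) The closed loop satisfies the Carath\'eodory conditions and is locally Lipschitz in the state. It therefore has a unique maximal solution, on an interval $[0,T)$. By \eqref{xi} and $\N\ge1$,
\[
\tfrac d{dt}\|\xi\|^2\le-\N\|\xi\|^2+\|d\|^2 .
\]
So $\xi$ is bounded and $\int_0^T\mu\|\xi\|^2dt\le\gamma(\|\xi(0)\|^2+\|d\|_{\LL_2}^2)$. Lemmas \ref{l:count} and \ref{l:bound} apply with $\gamma_0=\gamma$ and $\epsilon_0=0$. All states are bounded, hence $T=\infty$, $u$ is bounded, and $\hT,P,\tau$ converge.

By \eqref{core}, $\|s\|_{\LL_2}^2\le\bar\tau/\gamma$. By \eqref{sdot}, $\dot s$ is the sum of a bounded function and an $\LL_2$ function, so $s$ is uniformly continuous. Barbalat's lemma gives $s\to0$. Then \eqref{conv} gives $e\in\LL_2$ and $e\to0$.

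(ii) Here $s(0)=0$ and $\xi\equiv0$. Since $\|R(0)E^T\|_F^2\le p\le N$, the stated $\bar V$ satisfies \eqref{Vbar}. By \eqref{conv} and Young's convolution inequality, $\|e-e_0\|\le c_H\|s\|$ in both $\LL_2$ and $\LL_\infty$. Now \eqref{bounds} follows from \eqref{core}, \eqref{zs} and $P\le I$.

For the converse, choose a unit vector $v$ with $v^T\Lambda=0$, and $\nu>0$ such that $i\nu$ is not an eigenvalue of $A$. Let $v_r=v\cos\nu t$, and let $x_r$ be the sinusoidal solution of \eqref{ref}. For every input,
\[
\tfrac d{dt}(v^TB^\dagger e)=v^TB^\dagger Ae-\cos\nu t .
\]
If $e\to0$, then $\int_t^{t+\pi/\nu}\cos\nu\sigma\,d\sigma\to0$, which is false. \qed

\subsection{Proof of Theorem \ref{t:rate}}
Throughout, $C$ denotes constants independent of $t$ and $\gamma_0$. Again $\xi\equiv0$, so Lemmas \ref{l:count} and \ref{l:bound} apply with the $\bar V$ and $\bar\tau$ of Theorem \ref{t:main}(ii). The solution is therefore global. Since $\gamma_0\ge1$, the estimates \eqref{core}, \eqref{zs}, \eqref{conv} and \eqref{gron} bound all states by $C$. The same is then true of $\Phi$, $\N$ and $\dot\zeta$.

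Let $\rho=\|P^{1/2}\zeta\|$. We have $\|P\zeta\|\le\rho$ and $|\omega^TP\zeta|\le\rho^2+\|s\|\rho$. Hence \eqref{zs} and \eqref{c3} give
\begin{equation}\label{cubic}
\|s\|\le C\rho,\qquad \|\dot{\hT}\zeta\|\le C\gamma\rho^3 .
\end{equation}

Fix $t$ and a unit vector $v$. Put $f(\sigma)=v^TP(t)^{1/2}\zeta(\sigma)$ for $\sigma\ge0$, and $f(\sigma)=0$ for $\sigma<0$. Note that $P$ is frozen at time $t$. From $\zeta=\omega-Es$, \eqref{Pinv} and \eqref{core},
\[
\int_0^t\mu f^2d\sigma\le2v^T(I-P(t))v+2\bar\tau\le2+2\bar\tau .
\]
Since $\mu(\sigma)\ge\exp(-\alpha)\gamma(t)$ for $\sigma\ge\max\{0,t-1\}$, it follows that
\begin{equation}\label{window}
\Big(\frac1h\int_{t-h}^tf^2d\sigma\Big)^{1/2}\le\frac{C}{\sqrt{\gamma(t)h}},\qquad 0<h\le1 .
\end{equation}

(i) The function $f$ is $C$-Lipschitz on $\R$, because $\zeta(0)=0$. So \eqref{window} gives $|f(t)|\le C(\gamma(t)h)^{-1/2}+Ch$. Taking $h=\gamma(t)^{-1/3}$ and the supremum over $v$ yields $\rho\le C\gamma^{-1/3}$. By \eqref{cubic} and \eqref{c5}, $\|s\|\le C\gamma^{-1/3}$ and $\|u\|\le C$. The bound on $e-e_0$ follows from \eqref{conv}, since $A_H+\frac\alpha3I$ is Hurwitz.

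(ii) By (i), $\dot x$, $\dot e$ and $\dot s$ are bounded by $C$. Hence $\Phi$, $\N$, $\omega$ and $\dot\zeta$ are $C$-Lipschitz on $[0,\infty)$. Take $h=\gamma(t)^{-1/5}$, so that $h\le\min\{1,t\}$. On $[t-h,t]$, the function $f$ differs by at most $Ch^2$ from $\ell(\sigma)=f(t)+f'(t)(\sigma-t)$. Equivalence of norms for affine functions on $[0,1]$, rescaled, and \eqref{window} give
\[
|f(t)|+h|f'(t)|\le C\Big(\frac1h\int_{t-h}^t\ell^2d\sigma\Big)^{1/2}\le\frac C{\sqrt{\gamma(t)h}}+Ch^2\le Ch^2 .
\]
Thus $\rho\le C\gamma^{-2/5}$ and $\|P^{1/2}\dot\zeta\|\le C\gamma^{-1/5}$. Differentiating $s=\Lambda(\hT-\Theta)\zeta$, and using \eqref{core}, \eqref{sdot} and \eqref{cubic}, we obtain
\[
\|\Lambda(u-u^*)\|=\|\dot s\|\le C\gamma\rho^3+C\|P^{1/2}\dot\zeta\|\le C\gamma^{-1/5}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{c:cost}}
Here $u-u^*=\Lambda^{-1}\dot s$. By Theorem \ref{t:rate}(i), the integrand of $\mathcal G$ is at most $C(\|e\|+\|\dot s\|)$. For $\alpha>0$, both claims follow from the bounds of Theorem \ref{t:rate}, with $\|\dot s\|\le C$ used on $[0,\gamma_0^{-1/5}]$.

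For $\alpha=0$, the input is a smooth function of bounded Lipschitz signals, so $\dot s$ is Lipschitz. For each component $s_i$, integration by parts gives
\[
\int_0^T\dot s_i^4\,dt=\big[s_i\dot s_i^3\big]_0^T-3\int_0^Ts_i\dot s_i^2\ddot s_i\,dt
\le C'+C'\|s_i\|_{\LL_2}\Big(\int_0^T\dot s_i^4\,dt\Big)^{1/2},
\]
with $C'$ independent of $T$. So $\dot s\in\LL_4$, and $\dot s\to0$ by Barbalat's lemma. Also $e\in\LL_2\cap\LL_\infty\subset\LL_4$. Applying H\"older's inequality on $[T_0,T]$, and letting first $T$ and then $T_0$ tend to infinity, gives $\mathcal G(T)=o(T^{3/4})$. \qed

\subsection{Proof of Theorem \ref{t:pe}}
Let $M=\lim_{t\to\infty}\Lambda(\hT(t)-\Theta)$. Since $s\to0$ and all signals are bounded, \eqref{c3} gives $\dot{\hT}\to0$. By \eqref{c5} and \eqref{sdot}, $\dot s-M\Phi\to0$. Hence $M\int_{I_j}\Phi\,dt\to0$ for all intervals $I_j$ of bounded length that tend to infinity. A nonzero row $w^T$ of $M$ would contradict the hypothesis. \qed

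\subsection{Proof of Theorem \ref{t:robust}}
On the maximal interval $[0,T)$ we have $\tau\ge0$, because $\dot\tau$ is a nonnegative multiple of $1+\tau$. Thus $\N\ge1+\|\Phi\|^2$. Put
\[
\theta(t)=\int_0^t\N\psi(s)\,d\sigma,\qquad b=\min\{1/2,\gamma\epsilon^2\}.
\]
Since $\psi$ vanishes for $\|s\|\le\epsilon$, we have $b\theta\le\tau$. By \eqref{xi}, the vector $y=(1+b\theta)\xi$ satisfies
\[
\dot y=-\N\Big(1-\frac{b\psi(s)}{1+b\theta}\Big)y+(1+b\theta)d .
\]
The damping coefficient is at least $\N/2$, and the forcing has norm at most $\bar d\N$. Hence $\|y\|\le\bar y=\max\{\|\xi(0)\|,2\bar d\}$. So $\xi$ is bounded, and
\[
\int_0^T\mu\|\xi\|^2dt\le\gamma\bar y^2\int_0^T\frac{\dot\theta\,dt}{(1+b\theta)^2}\le\frac{\gamma\bar y^2}{b}.
\]
Lemmas \ref{l:count} and \ref{l:bound} apply with $\gamma_0=\gamma$ and $\epsilon_0=2\epsilon$. All states are bounded, so $T=\infty$, and $\N$, $\mu$, $u$ and $\dot s$ are bounded. The function $\psi(s)\|s\|^2$ is integrable and uniformly continuous, so it tends to zero. Since $s$ is bounded and $\psi$ is continuous and positive for $\|s\|>\epsilon$, we get $\limsup\|s\|\le\epsilon$. The conclusion follows from \eqref{conv}. \qed

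\end{document}
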